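\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,algorithm,algpseudocode}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\Fr}{\mathit{Fr}}
\newcommand{\MACS}{\mathit{MACS}}
\newcommand{\spn}{\operatorname{span}}

\title{Decomposition and Identification When Only Some Edges Are Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which causal effects are identified in a semi-Markovian model when a functional assumption is placed on an arbitrary set of edges and the other edges are left non-parametric. For additive edges and for monotone edges, we give one necessary and sufficient graphical criterion, which can be checked in polynomial time. We then give a necessary and sufficient criterion for linear edges. Linearity identifies the same effects as additivity when it is assumed of every edge or of none, but it can identify more in between. Finally, we prove that deciding identification with linear edges is coNP-complete, even if only one equation is non-linear.
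\end{abstract}

\section{Introduction}

Researchers who write down a structural equation model (SEM) rarely know all of its mechanisms equally well. They may accept that a dose shifts a blood concentration by the same amount in every patient, while having no idea how the concentration affects recovery. Graphical identification methods mostly offer them two choices: assume that every edge is linear, or assume nothing about any edge.

\citet{chen15} connected these two settings. He carried recursive c-component decomposition over from non-parametric to linear models, combined it with a half-trek criterion for arbitrary sets of edges into a node, and proved that the resulting algorithm recovers every non-parametrically identified direct effect. In that work, edge sets are what one identifies, while linearity is assumed throughout. We ask what happens when the assumption itself is made only on an edge set. How much further can the model then be decomposed, and is it really linearity that is responsible for the gain?

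We use the notion of identification in Definition 1 of \citet{chen15}, which is also the standard one in the non-parametric literature: \emph{any} two models that agree on the data must agree on the quantity of interest. With no functional assumptions, the problem is solved by the decomposition of \citet{tian02}, which \citet{shpitser06} and \citet{huang06} proved complete. With all edges linear, \citet{drton11} characterized when the whole model is identified, and \citet{yao22} characterized the coefficients that can be obtained by regression. Monotone equations have been treated for particular graphs by \citet{matzkin03}, \citet{imbens09} and \citet{nasr23}. A separate line of work gives sufficient conditions for identifying fully linear models at \emph{almost all} parameter values \citep{foygel12,chen15,drton16,kumor20,hollering26}.\footnote{The two notions differ. An instrumental variable does not by itself identify an effect in our sense, since its influence on the treatment may be zero.} To our knowledge, no complete criterion has been published for an arbitrary set of restricted edges.

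We first extend the hedge criterion of \citet{shpitser06} to any set of additive or monotone edges (Theorem \ref{thm:add}). The extension rests on a decomposition step that removes a node while keeping its descendants. We then give a complete criterion for any set of linear edges (Theorem \ref{thm:lin}). The two criteria agree on the sub-models into which a model can be decomposed, but they can disagree on marginal effects. Lastly, we show that the linear problem, which is polynomial when all edges or no edges are linear, is coNP-complete in general (Theorem \ref{thm:hard}). Earlier hardness results concern context-specific independences \citep{tikka19}, the search for certain kinds of instruments \citep{kumor19}, and identification from a given covariance matrix \citep{dorfler24}.

\section{Preliminaries}

Let $G$ be an acyclic graph with directed and bidirected edges on a topologically ordered node set $V$. The words ``first'' and ``last'', and the symbol $<$, refer to this order. A nonempty set $T\subseteq V$ is \emph{c-connected} if it is connected by the bidirected edges inside it. The \emph{c-components} of a set are its maximal c-connected subsets. The set $\MACS(v)$ is the largest c-connected set containing $v$ in which every node has a directed path to $v$ inside the set \citep{shpitser08}. It exists because a union of such sets is again such a set.

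Fix a set $L$ of directed edges, called \emph{restricted}. The other directed edges are \emph{free}. We write $\Pa(v)$ for the parents of $v$, $\Fr(v)$ for the tails of the free edges into $v$, and $\Fr(T)=\bigcup_{v\in T}\Fr(v)$.

\begin{mydef}\label{def:model}
A \emph{model} for $(G,L)$ consists of measurable equations for real variables,
\[
x_v=f_v(x_{\Pa(v)},\epsilon_v),\qquad \epsilon_v=\epsilon_v(x_{\Fr(v)},H_v,\xi_v),\qquad v\in V.
\]
The latent vectors $H_A$ and $H_B$ are independent whenever $A$ and $B$ are disjoint and no bidirected edge joins them. The noises $\xi_v$ are independent of each other and of $H$. The model is
\begin{enumerate}[(i)]
\item \emph{monotone} if each $f_v(x_{\Pa(v)},\cdot)$ is a $C^1$ bijection of $\R$ with positive derivative,
\item \emph{additive} if each equation has the form $x_v=f_v(x_{\Pa(v)})+\epsilon_v$, and
\item \emph{linear} if each equation has the form $x_v=\sum_{p\in\Pa(v)}\Lambda_{pv}x_p+\epsilon_v$.
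\end{enumerate}
\end{mydef}

Each class contains the next. Because $\epsilon_v$ may respond in any way to $\Fr(v)$, the three assumptions constrain only the edges of $L$. If $L$ is empty, all three classes are non-parametric. If $L$ contains every edge, (iii) is the usual linear SEM.

We make the following regularity assumptions throughout. For fixed $x_{\Fr(v)}$ and $H_v=h$, the error $\epsilon_v$ has a jointly measurable density $p_v(\cdot\mid x_{\Fr(v)},h)$. Let $e_v(x)$ be the value of the error that solves the equation for $v$ at $x\in\R^V$. Then for every $T\subseteq V$, the function
\begin{equation}\label{eq:Q}
Q[T](x)=E_H\prod_{v\in T}p_v\big(e_v(x)\mid x_{\Fr(v)},H_v\big)\,\frac{\partial e_v(x)}{\partial x_v}
\end{equation}
is finite, positive and continuous. It is the density of $x_T$ in the sub-model in which the other variables are set to $x_{V\setminus T}$. Every Gaussian linear SEM with positive definite error covariance $\Omega$ is of this form: take $H\sim N(0,\Omega-\eta I)$ for a small $\eta>0$.

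\begin{mydef}
Let $X,Y\subseteq V$ be disjoint. The effect $P(Y\mid do(X))$ is \emph{identified} in a class of models if any two models in the class with the same $Q[V]$ give $x_Y$ the same distribution under every intervention $do(x_X)$.
\end{mydef}

When proving identification, we fix two models with the same $Q[V]$ and call $T$ \emph{shared} if they have the same $Q[T]$. Ordinary recursive decomposition then reads as follows.

\begin{lemma}\label{lem:tian}
\citep{tian02} $Q[T]$ is the product of $Q[C]$ over the c-components $C$ of $T$. If $T$ is shared, then so are its c-components, and so is $T\setminus\{a\}$ for any $a$ with no child in $T$. Every set $\MACS(v)$ is shared.
\end{lemma}

\begin{proof}
The expectation in \eqref{eq:Q} factors over sets that no bidirected edge joins. If $a$ has no child in $T$, then $\int Q[T]\,dx_a=Q[T\setminus\{a\}]$. Hence the initial segments $T_i$ of a shared set are shared. If the $i$th node of $T$ lies in the c-component $C$, then $Q[T_i]/Q[T_{i-1}]=Q[C\cap T_i]/Q[C\cap T_{i-1}]$, and these ratios multiply to $Q[C]$. Finally, $\MACS(v)$ is reached from $V$ by alternately passing to the ancestors of $v$ and to the c-component of $v$ within the current set.
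\end{proof}

\section{Extending the Hedge Criterion to Edge Sets}

\subsection{Preliminary Definitions}

Let $D$ consist of $Y$ and the nodes with a directed path to $Y$ inside $V\setminus X$. The parents of $D$ lie in $D\cup X$, so $P(Y\mid do(X))$ is a marginal of $Q[D]$.

\begin{mydef}
The \emph{c-tree condition} holds if $\MACS(v)\cap X=\emptyset$ for every $v\in D$.
\end{mydef}

Under this condition, $\MACS(v)$ lies in $D$, and therefore in the c-component of $D$ that contains $v$.

\begin{mydef}\label{def:hedge}
Let $S\subseteq F\subseteq V$. A node \emph{feeds} $S$ in $F$ if it starts a directed path inside $F$ whose final edge is free and has its head in $S$. An \emph{$L$-hedge} is a pair $S\subsetneq F$ such that $S$ is a c-component of $D$, $F$ is c-connected, and every node of $F\setminus S$ feeds $S$ in $F$.
\end{mydef}

In an $L$-hedge, $F$ meets $X$, since otherwise $F\subseteq D$ and $F=S$. For example, consider the graph with edges $a\to v\to y\leftarrow w$ and $a\leftrightarrow w\leftrightarrow v$, and let $X=\{a\}$ and $Y=\{y\}$. The c-tree condition holds. The only candidate for an $L$-hedge is $\{v,w\}\subsetneq\{a,v,w\}$, and it is one exactly when $a\to v$ is free. We will see that restricting this one edge identifies the effect.

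\subsection{Removing a Node without Its Descendants}

Lemma \ref{lem:tian} removes a node from a c-component only after its descendants are gone. Restricted edges can allow us to keep them. The proof uses a conditional rank as a stand-in for an error, an idea of \citet{matzkin03} and \citet{imbens09}. Here the rank is computed inside the sub-model for $\MACS(v)$.

\begin{theorem}\label{thm:remove}
Let $T$ be shared by two monotone models, let $a\in T$, and let $K$ be the set of proper descendants of $a$ in the subgraph induced by $T$. Suppose that every edge from $K\cup\{a\}$ into $K$ is restricted, and that $\MACS(v)\subseteq T\setminus\{a\}$ for all $v\in K$. Then $T\setminus\{a\}$ is shared.
\end{theorem}

\begin{proof}
For $v\in K$, put $R=\MACS(v)$ and
\[
C_v(x)=\frac{1}{Q[R\setminus\{v\}](x)}\int_{-\infty}^{x_v}Q[R](x_{V\setminus\{v\}},s)\,ds .
\]
By Lemma \ref{lem:tian}, $C_v$ is the same in both models. It involves only $v$ and its ancestors, and as a function of $x_v$ it is an increasing bijection from $\R$ to $(0,1)$. Now substitute \eqref{eq:Q}. The factor of $v$ integrates to a distribution function evaluated at $e_v(x)$, and the derivatives $\partial e_u/\partial x_u$ for $u\neq v$ cancel. So in each model, $C_v$ depends on $x$ only through the values $e_u(x)$ and $x_{\Fr(u)}$ for $u\in R$.

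Fix $x_{V\setminus T}$ and a value $x_a^*$. Let $Z$ and $Z^*$ solve the equations under $do(x_{V\setminus T})$ and $do(x_{V\setminus T},x_a^*)$, respectively, with the same $H$ and $\xi$. They agree outside $K\cup\{a\}$. Any edge from $K\cup\{a\}$ into $T$ ends in $K$ and is restricted. Thus every $u\in T\setminus\{a\}$ has $Z_{\Fr(u)}=Z^*_{\Fr(u)}$, and consequently $e_u(Z)=e_u(Z^*)$. It follows that
\[
C_v(Z^*)=C_v(Z)\qquad\text{for all }v\in K.
\]
Solving these equations for the $Z_v^*$ in topological order writes $Z^*$ as a measurable function of $Z$, and this function is the same in both models. The distribution of $Z$ is also the same, since $T$ is shared. Hence so is that of $Z^*_{T\setminus\{a\}}$, whose continuous density is $Q[T\setminus\{a\}]$.
\end{proof}

\subsection{Constructing Counterexamples}

Our first construction is a version of the tree Laplacian construction of \citet[Section 4]{drton11}.

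\begin{lemma}\label{lem:gauss}
If the c-tree condition fails, then $P(Y\mid do(X))$ is not identified in linear models.
\end{lemma}

\begin{proof}
Suppose that $v\in D$ and that $R=\MACS(v)$ meets $X$. Give coefficient $1$ to the edges of a directed path in $D$ from $v$ to some $y\in Y$. For each $u\in R\setminus\{v\}$, choose one edge from $u$ into $R$. Give it coefficient $t$ if it ends at $v$, and $1$ otherwise. These chosen edges form a tree directed towards $v$. All other coefficients are zero.

Orient a bidirected spanning tree of $R$, and put an independent standard normal variable on each of its edges. For $u\in R\setminus\{v\}$, let $\epsilon_u$ be the sum of the variables on edges leaving $u$ minus the sum on edges entering $u$. Then $W=\sum_{u\in R\setminus\{v\}}\epsilon_u$ involves only edges at $v$. Let $\epsilon_v=\xi-tW$, where $\xi$ and the errors outside $R$ are further independent standard normals. The error covariance respects $G$. It is positive definite because the incidence matrix of a tree with one node deleted is invertible.

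Without intervention, $x_v=tW+\epsilon_v=\xi$, so the observed distribution does not depend on $t$. If all variables in $X$ are set to $1$, then $x_y$ has mean $jt$, where $j\geq1$ counts the nodes of $X\cap R$ whose tree path to $v$ meets $X$ nowhere else.
\end{proof}

The second construction serves for both additive and linear edges. It is a continuous relative of the parity construction of \citet{shpitser06}. The difference is that the two models must now have the same functions on all restricted edges.

\begin{lemma}\label{lem:witness}
Let $e_u(x)=x_u-f_u(x_{\Pa(u)})$, with $f_u$ continuous for each $u\in V$. Let $S\subseteq F$ be c-connected sets with $S\cap X=\emptyset$ and $F\cap X\neq\emptyset$. Suppose that
\begin{enumerate}[(i)]
\item there are integers $n_u$, nonzero on $F\setminus S$, and linear forms $\ell_u$ in $x_{\Fr(u)}$, such that $r=\sum_{u\in F}(n_ue_u-\ell_u)$ satisfies $|r(x)|\leq 1/8$ for all $x$, and
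\item for some fixed $x_X$, some linear combination $\tau$ of $x_Y$, viewed as a function of $(e_u)_{u\notin X}$, is for each $u\in S$ either strictly increasing or strictly decreasing in $e_u$ everywhere.
\end{enumerate}
Then there are two models with the equations $x_u=f_u(x_{\Pa(u)})+\epsilon_u$ that have the same $Q[V]$ but different $P(Y\mid do(X))$.
\end{lemma}

\begin{proof}
Let $g_0(e)=\max(1-|e|,0)$, and let $g$ be its convolution with the $N(0,\sigma^2)$ density. Put $\omega(e)=g_0(e-\frac12)-g_0(e+\frac12)$ and $\varphi=\omega/g$. The function $\omega$ is odd, supported on $[-\frac32,\frac32]$, and positive on $(0,\frac32)$. The function $\varphi$ is bounded and continuous. The Fourier transform of $g_0$ is $(\sin\pi k/\pi k)^2$, so for integers $k$,
\begin{equation}\label{eq:fourier}
\int g(e)\exp(2\pi ike)\,de=0\quad(k\neq0),\qquad \int\omega(e)\exp(2\pi ike)\,de=0\quad(\text{all }k).
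\end{equation}

\emph{A family of models.} Let $C$ be c-connected, and let real numbers $\theta_k$ satisfy $\sum_{k\geq1}|\theta_k|^{1/|C|}<\infty$. For $u\in C$, let $\psi_{uk}(e_u,x_{\Fr(u)})$ be uniformly bounded continuous complex functions with $\int g(e_u)\psi_{uk}\,de_u=0$. We claim that for every small $\eta>0$, there is a model with the given equations and
\begin{equation}\label{eq:family}
Q[T]=\prod_{u\in T}g(e_u)\cdot\Big(1+\eta\,\mathbf 1[C\subseteq T]\sum_k\theta_k\operatorname{Re}\prod_{u\in C}\psi_{uk}\Big)\qquad\text{for all }T.
\end{equation}
By changing the sign of one $\psi_{uk}$ for each $k$, we may assume that $\theta_k\geq0$. Orient a bidirected spanning tree of $C$. For each tree edge and each $k$, draw an independent uniform point on the complex unit circle. Let $H_u$ consist of the points on the edges at $u$. Let $h_{uk}$ be the product of the $k$th points on edges leaving $u$ and the conjugates of the $k$th points on edges entering $u$. Put $p_u=g$ for $u\notin C$, and
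\[
p_u=g(e_u)\Big(1+\sum_k(\eta\theta_k/2)^{1/|C|}\big(h_{uk}\psi_{uk}+\overline{h_{uk}\psi_{uk}}\big)\Big)\qquad\text{for }u\in C.
\]
For small $\eta$ the bracket lies in $[\frac12,\frac32]$, so $p_u$ is a positive density. Expand the product in \eqref{eq:Q}, which converges absolutely and uniformly. In a term with nonzero expectation, $h_{uk}$ has the same exponent at both ends of every tree edge, for every $k$. So either no node contributes a $\psi$, or all nodes of $C$ contribute, with the same $k$ and the same choice of conjugation. This proves \eqref{eq:family}.

\emph{The two models.} For the first model, take $C=S$ and a single term with $\theta_1=1$ and $\psi_{u1}=\varphi(e_u)$. For the second, choose a smooth even function $\Theta$ of period $1$ and mean zero that equals $1$ on $[-\frac18,\frac18]$. Write $\Theta(s)=\sum_{k\geq1}\theta_k\cos2\pi ks$, where $\theta_k$ decays faster than any power of $k$. Take $C=F$ and
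\[
\psi_{uk}=\exp\big(2\pi ik(n_ue_u-\ell_u)\big)\cdot\begin{cases}\varphi(e_u),&u\in S,\\ 1,&u\in F\setminus S.\end{cases}
\]
The required integrals vanish by \eqref{eq:fourier}. By (i), the sum in \eqref{eq:family} is $\Theta(r)\prod_S\varphi(e_u)=\prod_S\varphi(e_u)$. With a common $\eta$, the two models therefore have the same $Q[V]$.

\emph{Their effects differ.} The set $V\setminus X$ contains $S$ but not $F$, and the map from $x_{V\setminus X}$ to $e_{V\setminus X}$ preserves volume. So under $do(x_X)$, the probabilities of $\{\tau>c\}$ in the two models differ by $\eta$ times
\[
I_\sigma=\int_{\tau>c}\ \prod_{u\in S}\omega(e_u)\prod_{u\notin S\cup X}g(e_u)\,de .
\]
As $\sigma\to0$, $g$ tends to $g_0$ in $L^1$. It is thus enough to find $c$ for which the integral $I_0$, with $g_0$ in place of $g$, is nonzero. Since $\omega$ is odd, we may reflect coordinates and assume that $\tau$ increases in each $e_u$ with $u\in S$. The integrand of $I_0$ is supported on the box $B=[-\frac32,\frac32]^S\times[-1,1]^{V\setminus(S\cup X)}$. Let $c$ be the maximum of $\tau$ over the points of $B$ at which $e_u\leq0$ for some $u\in S$. Raising that coordinate shows that $c<\max_B\tau$. Hence $\{\tau>c\}$ meets the interior of $B$ in a nonempty open set, and the integrand is positive throughout this set. So $I_0\neq0$. We fix $\sigma$ small, and then $\eta$ small.\footnote{Both constructions need only one independent latent variable per bidirected edge, so our theorems also hold under that narrower reading of the graph. In Lemma \ref{lem:gauss}, eliminating leaves first gives a Cholesky factor of $\Omega-\eta I$ in which each column is supported on one node or one tree edge.}
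\end{proof}

\subsection{The Criterion and Its Algorithm}

Algorithm \ref{alg:id} alternates between c-component decomposition and the removal step of Theorem \ref{thm:remove}. It never needs to backtrack.

\begin{algorithm}[H]
\caption{Edge-Set-ID$(G,L,X,Y)$}\label{alg:id}
\begin{algorithmic}
\State \textbf{if} the c-tree condition fails \textbf{then return} ``not identified''
\ForAll{c-components $S$ of $D$}
  \State $T\gets$ the c-component of $V$ containing $S$
  \While{$T\neq S$}
    \State \textbf{if} every node of $T\setminus S$ feeds $S$ in $T$ \textbf{then return} ``not identified''
    \State $a\gets$ the last node of $T\setminus S$ that does not feed $S$ in $T$
    \State $T\gets$ the c-component of $T\setminus\{a\}$ containing $S$
  \EndWhile
\EndFor
\State \Return ``identified''
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:add}
For any $G$, $L$, $X$ and $Y$, the following are equivalent.
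\begin{enumerate}[(i)]
\item The c-tree condition holds and there is no $L$-hedge.
\item Algorithm \ref{alg:id} returns ``identified''.
\item $P(Y\mid do(X))$ is identified in monotone models.
\item $P(Y\mid do(X))$ is identified in additive models.
\end{enumerate}
They are also equivalent to identification in linear models if $X\cup Y=V$, or if $L$ is empty, or if $L$ contains every directed edge. On a graph with $m$ edges, the algorithm takes time $O(|V|^2(|V|+m))$.
\end{theorem}

\begin{proof}
If the algorithm stops inside the loop, then $(S,T)$ is an $L$-hedge. So (i) implies (ii).

Assume (ii). We show that $T$ is shared throughout the run. This holds initially by Lemma \ref{lem:tian}. Let $a$ be the chosen node, and let $K$ be its proper descendants within $T$. No node of $K$ feeds $S$, since $a$ does not. By the choice of $a$, we have $K\subseteq S$. It follows that no edge from $K\cup\{a\}$ into $K$ is free. The c-tree condition gives $\MACS(v)\subseteq S$ for $v\in K$. By Theorem \ref{thm:remove} and Lemma \ref{lem:tian}, the next $T$ is shared. Thus every c-component of $D$ is shared, and so is $D$. This proves (iii), which implies (iv).

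Suppose that (i) fails. By Lemma \ref{lem:gauss}, we may assume that there is an $L$-hedge $(S,F)$. For $\kappa>0$ and all $u\in V$, put
\[
f_u=\sum_{p\in\Pa(u)\cap F}x_p+\kappa\sum_{p\in\Pa(u)\setminus F}\arctan x_p .
\]
For $u\in F$, let $n_u$ be the number of paths by which $u$ feeds $S$ in $F$. It is positive on $F\setminus S$. Let $\ell_u=\sum_{p\in\Fr(u)\cap F}x_p$ for $u\in S$, and $\ell_u=0$ otherwise. For $p\in F$, the count $n_p$ is the sum of $n_u$ over the children of $p$ in $F$, plus the number of free edges from $p$ into $S$. So all linear terms in $\sum_{u\in F}(n_ue_u-\ell_u)$ cancel, leaving $\kappa$ times a bounded function. For small $\kappa$, this gives condition (i) of Lemma \ref{lem:witness}. Condition (ii) holds with $\tau=\sum_{y\in Y}x_y$, because $S\subseteq D$ and every $f_u$ is strictly increasing in every parent. Hence (iv) fails.

If $X\cup Y=V$, then $S\subseteq Y$, and the same argument works with $\kappa=0$, which gives linear models. If $L$ is empty, then $f_v$ can be absorbed into $\epsilon_v$. If no edge is free, then there is no $L$-hedge and Lemma \ref{lem:gauss} suffices. Finally, each set $\MACS(v)$ and each run of the while loop takes $O(|V|)$ graph searches.
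\end{proof}

For $L=\emptyset$, this is the known non-parametric criterion. The case $X\cup Y=V$ says that, for every $L$, the same sub-models $Q[T]$ are identified in all three classes.

\section{Linear Edges}

One might now expect linearity never to identify more than additivity. To see why it does, consider the graph
\[
a\to v\to y,\qquad w\to z\to v,\qquad a\leftrightarrow w,\quad v\leftrightarrow w,\quad y\leftrightarrow w,
\]
in which only $v\to y$ is free, and let $X=\{a\}$ and $Y=\{y\}$. The pair $\{v,w,y\}\subsetneq\{a,v,w,y\}$ is an $L$-hedge, so the effect is not identified in additive models. Suppose instead that $x_v=\alpha x_a+\beta x_z+\epsilon_v$. Both coefficients can be read from $Q[\{v\}]$, which is identified because $\MACS(v)=\{v\}$. If $\beta\neq0$, any change in $x_a$ can be offset by a change in $x_z$, and $a$ can be integrated out of $Q[\{a,v,w,y\}]$ as though it had no child. If $\beta=0$, then $w$ has no influence on $y$, and the hedge disappears. The effect is identified in either case, for different reasons. The counterexample of Theorem \ref{thm:add} falls between the two cases, since there the influence of $z$ is nonzero but bounded.

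\subsection{Linear Hedge Criterion}

An obstruction in the linear case must therefore come with values for the coefficients. Let $\Lambda$ be a real matrix supported on the directed edges, free edges included. The \emph{total effect} of $u\notin X$ on $y$ is the sum, over the directed paths from $u$ to $y$ that avoid $X$, of the product of the coefficients. The total effect of a node on itself is $1$.

\begin{mydef}\label{def:linhedge}
A \emph{linear $L$-hedge} consists of such a matrix $\Lambda$, c-connected sets $S\subseteq F$ with $S\cap X=\emptyset$ and $F\cap X\neq\emptyset$, and a vector $n\in\R^V$, such that
\begin{enumerate}[(i)]
\item $n_u=0$ for $u\notin F$, and $n_u\neq0$ for $u\in F\setminus S$,
\item $n_p=\sum_u\Lambda_{pu}n_u$ for every $p\in V\setminus\Fr(F)$, and
\item every node of $S$ has a nonzero total effect on some node of $Y$.
\end{enumerate}
\end{mydef}

With $e_u=x_u-\sum_p\Lambda_{pu}x_p$, condition (ii) says that $\sum_un_ue_u$ is a linear form in $x_{\Fr(F)}$. Replacing $x_u$ by $n_ux_u$ whenever $n_u\neq0$ multiplies coefficients and total effects by nonzero constants. So we may always take $n\in\{0,1\}^V$.

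\begin{theorem}\label{thm:lin}
$P(Y\mid do(X))$ is identified in linear models if and only if the c-tree condition holds and there is no linear $L$-hedge.
\end{theorem}

The difficulty in the proof is that the coefficients need not be identified. We handle this by working with generic coefficients that interpolate between those of two competing models.

\begin{proof}
The c-tree condition is necessary by Lemma \ref{lem:gauss}. Given a linear $L$-hedge with $n\in\{0,1\}^V$, apply Lemma \ref{lem:witness} with $f_u=\sum_p\Lambda_{pu}x_p$. Its condition (i) holds with $r=0$. Its condition (ii) holds because a generic linear combination of $x_Y$ has a nonzero coefficient on each $e_u$ with $u\in S$. This proves necessity.

For sufficiency, fix two linear models with the same $Q[V]$. Let $\rho_u$ and $\rho_u'$ be the linear forms in $x$ that give their errors at $u$. Put
\[
\delta_u=\rho_u'-\rho_u,\qquad N_u=\spn\big(\{\delta_u\}\cup\{x_p:p\in\Fr(u)\}\big),\qquad \Phi_T=\spn\{x_p:p\in\Fr(T)\}.
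\]
The forms in $N_u$ involve only parents of $u$. For the rest of the proof, $e_u$ denotes a form in $\rho_u+N_u$, and $\Lambda$ is defined by $e_u=x_u-\sum_p\Lambda_{pu}x_p$. The total effects, and the minors of the matrix whose rows are all the forms $e_u$ and $x_p$, are polynomials in the choice of $(e_u)$. We choose $(e_u)$ so that each of these polynomials is nonzero unless it vanishes identically. A small change in the choice then alters neither which total effects vanish nor the rank of any collection of these forms.

Say that a vector $d\in\R^V$ \emph{isolates} $a$ in $T$ if $e_a(d)=1$, $e_u(d)=0$ for $u\in T\setminus\{a\}$, and $N_u$ vanishes on $d$ for all $u\in T$. In each model, moving along $d$ shifts the error of $a$ at unit speed and leaves every other argument in \eqref{eq:Q} fixed. So in both models,
\begin{equation}\label{eq:line}
Q[T\setminus\{a\}](x)=\int_\R Q[T](x+sd)\,ds .
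\end{equation}
In particular, if $T$ is shared, then so is $T\setminus\{a\}$.

\medskip
\emph{Step 1. If $T$ is shared and $u\in T$, then}
\begin{equation}\label{eq:delta}
\delta_u\in\spn\{e_w:w\in T,\ w<u\}+\Phi_T .
\end{equation}
We use induction on $u$. Initial segments of $T$ are shared, so we may assume that $u$ is last in $T$. Let $d$ be a vector on which all forms on the right vanish. By induction $\delta_w(d)=0$, and hence $\rho_w(d)=\rho_w'(d)=0$, for the other nodes $w$ of $T$. In the first model, moving by $sd$ then changes $Q[T]$ in the same way as adding $s\rho_u(d)$ to $x_u$. In the second, it acts like adding $s\rho'_u(d)$. So $Q[T]$ is invariant under adding $s\delta_u(d)$ to $x_u$, for every $s$. Since $Q[T]$ is positive and integrable in $x_u$, we get $\delta_u(d)=0$. This proves \eqref{eq:delta}.

\medskip
\emph{Step 2. Reduction to the nodes that affect $Y$.} For $w\notin X$, let $d^w$ be the vector with $d^w_X=0$ and $e_u(d^w)=\mathbf 1[u=w]$ for all $u\notin X$. Its entries are the total effects of $w$, and they vanish before $w$. Let
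\[
A=\{w\notin X:d^w_Y\neq0\}\subseteq D .
\]
We claim that $\nu(d^w)=0$ whenever $u\in A$, $\nu\in N_u$ and $w\notin A\cup X$. Indeed, $\nu(d^u)=0$, so replacing $e_u$ by $e_u+s\nu$ replaces $d^w$ by $d^w-s\nu(d^w)d^u$. For small $s$ this vector still vanishes on $Y$, while $d^u_Y\neq0$. The claim follows.

Now let $T\cap X=\emptyset$, and let $a$ be the last node of $T\setminus A$. Then $d^a$ isolates $a$ in $T$. For $u\in T\cap A$, the space $N_u$ vanishes on $d^a$ by the claim, and for $u\in T\setminus A$, it vanishes because the parents of $u$ precede $a$. Repeated use of \eqref{eq:line} therefore turns $Q[T]$ into $Q[T\cap A]$. In particular,
\begin{equation}\label{eq:cut}
\text{if $T$ is shared and $T\cap X=\emptyset$, then $T\cap A$ is shared.}
\end{equation}
For $T=V\setminus X$ and fixed $x_X$, these integrals are the integrals over the coordinates $e_a$, $a\notin A$, in the coordinate system $(e_u)_{u\notin X}$. So in each model, $Q[A]$ is the density of $(e_u)_{u\in A}$ under $do(x_X)$. By the definition of $A$, $x_Y$ is a function of these coordinates and $x_X$. By Lemma \ref{lem:tian}, it now suffices to show that each c-component $S$ of $A$ is shared.

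Fix $S$, and let $u\in S$. The set $\MACS(u)$ is shared, and it misses $X$ by the c-tree condition. By \eqref{eq:cut} and Lemma \ref{lem:tian}, the c-component of $u$ in $\MACS(u)\cap A$ is shared. It lies in $S$, so Step 1 gives
\begin{equation}\label{eq:inS}
\delta_u\in\spn\{e_w:w\in S\}+\Phi_S\qquad\text{for all }u\in S.
\end{equation}

\medskip
\emph{Step 3. $S$ is shared.} Let $T$ be a minimal shared set containing $S$, and suppose that $T\neq S$. By Lemma \ref{lem:tian}, $T$ is c-connected, so $T\not\subseteq A$. By \eqref{eq:cut}, $T$ meets $X$.

Call $n\in\R^T$ a \emph{relation} if $\sum_{u\in T}n_ue_u\in\Phi_T$. Call $a\in T$ \emph{loose} if $n_a=0$ in every relation. If no node of $T\setminus S$ were loose, a generic relation would be nonzero on all of $T\setminus S$. Together with $\Lambda$, $S$ and $F=T$, it would form a linear $L$-hedge. So there is a last loose node $a$ in $T\setminus S$. The form $e_a$ lies outside $\spn\{e_u:u\in T\setminus\{a\}\}+\Phi_T$. Choose $d$ such that this space vanishes on $d$ and $e_a(d)=1$.

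We check that $\delta_u(d)=0$ for every $u\in T$. For $u\leq a$, this follows from \eqref{eq:delta}. For $u\in S$, it follows from \eqref{eq:inS}. Any other $u$ is not loose, so some relation $n$ has $n_u\neq0$. By \eqref{eq:delta}, there is $\mu\in\R^T$, supported before $u$, with $\delta_u-\sum_w\mu_we_w\in\Phi_T$. Evaluating at $d$ gives $\delta_u(d)=\mu_a$. If we replace $e_u$ by $e_u+s\delta_u$, then $n-sn_u\mu$ is a relation for the new forms, and its entry at $a$ is $-sn_u\mu_a$. Being loose is a condition on ranks, so $a$ remains loose for small $s$. Hence $\mu_a=0$.

Thus $d$ isolates $a$ in $T$. By \eqref{eq:line}, $T\setminus\{a\}$ is shared, which contradicts the minimality of $T$.
\end{proof}

\subsection{Complexity}

In the example at the start of this section, identification required one case distinction on a coefficient. Many such distinctions can interact, and this makes the search for a linear $L$-hedge hard.

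\begin{theorem}\label{thm:hard}
Given $G$, $L$, $X$ and $Y$, it is coNP-complete to decide whether $P(Y\mid do(X))$ is identified in linear models. This remains true when $Y=\{y\}$ and the only free edges are those into $y$.
\end{theorem}

\begin{proof}
The c-tree condition can be checked in polynomial time. For membership in coNP, it remains to show that if a linear $L$-hedge exists, then one of polynomial size exists. Fix its $S$, $F$ and $n\in\{0,1\}^V$. Each entry of $\Lambda$ occurs in at most one equation of Definition \ref{def:linhedge}(ii), with coefficient $1$. Solve each equation that involves $\Lambda$ for one entry. For each $u\in S$, choose a nonzero total effect of $u$ on a node of $Y$. The product of these effects is a nonzero polynomial of degree less than $|V|^2$ in the remaining entries. It is therefore nonzero at some point with coordinates in $\{0,\dots,|V|^2\}$. This gives a certificate with small integer entries, which can be checked in polynomial time.

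For hardness, take a formula in conjunctive normal form with $k$ variables and $m\geq1$ nonempty clauses. The graph has a node $y$, a node $w_j$ for each clause, nodes $z_\ell$ and $v_\ell$ for each of the $2k$ literals, and the nodes $X=\{a_0,\dots,a_{k+1}\}$. Its directed edges are
\begin{align*}
&w_j\to z_\ell\quad\text{if clause $j$ contains $\ell$}, && z_\ell\to v_\ell\to y\quad\text{for all }\ell,\\
&a_i\to v_\ell\quad\text{if $\ell$ is a literal of variable $i$}, && a_0\to a_{k+1}\to y .
\end{align*}
Its bidirected edges are $v_\ell\leftrightarrow w_m$ for all $\ell$, together with the path
\[
y\leftrightarrow w_1\leftrightarrow\cdots\leftrightarrow w_m\leftrightarrow a_0\leftrightarrow a_1\leftrightarrow\cdots\leftrightarrow a_{k+1}.
\]
Only the edges into $y$ are free. The $z_\ell$ have no bidirected edges and are the only children of the $w_j$, so $w_j\in\MACS(u)$ only if $u=w_j$. The $w_j$ have no parents, and every bidirected edge at $y$ or $v_\ell$ leads to some $w_j$. Hence $\MACS(u)=\{u\}$ for all $u\notin X$, and the c-tree condition holds. We show that a linear $L$-hedge exists if and only if the formula is satisfiable.

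Given a satisfying assignment, put coefficient $0$ on $z_\ell\to v_\ell$ for each false literal $\ell$, and $1$ on all other edges. Let $F$ consist of all nodes other than the $z_\ell$, and let $S=F\setminus X$. Let $n$ be the indicator of $X\cup\{v_\ell:\ell\text{ false}\}$. Equation (ii) of Definition \ref{def:linhedge} reads $1=1$ at $a_0,\dots,a_k$, and $0=0$ at $y$, the $w_j$ and the $z_\ell$. The other nodes belong to $\Fr(F)$. Condition (iii) holds because no coefficient is negative and each $w_j$ reaches $y$ through a true literal.

Conversely, let $(\Lambda,S,F,n)$ be a linear $L$-hedge. If $y\notin F$, then (ii) says that $n=\Lambda n$. By acyclicity $n=0$, which is impossible since $F$ meets $X$. So $F$ contains $y$ and a node of $X$. Being c-connected, it contains $a_0$ and every $w_j$, and no $z_\ell$. Thus $n_{z_\ell}=0$ for all $\ell$, and (ii) gives $n_{w_j}=0$. By (i), every $w_j$ lies in $S$.

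Next, $n_{a_0}\neq0$, so (ii) at $a_0$ gives $n_{a_{k+1}}\neq0$. Then $F$ contains $a_{k+1}$ and hence every $a_i$, and all the $n_{a_i}$ are nonzero. By (ii) at $a_i$, each variable has a literal $\ell$ with $n_{v_\ell}\neq0$. By (ii) at $z_\ell$, this literal has $\Lambda_{z_\ell v_\ell}=0$. So the literals with $\Lambda_{z_\ell v_\ell}\neq0$ include no complementary pair, and they can all be made true. Every clause contains one of them, since $w_j\in S$ has a nonzero total effect on $y$. The formula is therefore satisfiable.

By Theorem \ref{thm:lin}, the effect is identified exactly when the formula is unsatisfiable.
\end{proof}

\section{Conclusion}

We have characterized the causal effects that are identified when any given set of edges is monotone, additive or linear. As far as decomposition into sub-models is concerned, everything gained from linearity is already gained from monotonicity. For marginal effects, linearity can give more, and recognizing when it does is intractable unless $\mathrm{P}=\mathrm{NP}$. These results are for acyclic graphs and for real variables with positive densities. They say nothing about rates of estimation, and \eqref{eq:line} in particular uses the density along entire lines.

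\end{document}
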